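# How finely does a sparse graph reveal its world?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unified model of Li, Wong, Liu and Kanade, the "world" of a network is the distribution of its latent positions. An atomic distribution gives a stochastic blockmodel, and the uniform distribution gives a small world. We determine how well the world can be learned and tested from one sparse graph with $n$ nodes and degree of order $\rho$. The answers depend on whether the exponent $\Delta$ of the small-world kernel is an even integer. If it is, the minimax Wasserstein error has order $1/\sqrt{\rho\log n}$, and the small world can be told from block worlds with up to order $\sqrt{\rho\log n}$ blocks. If it is not, the error has order $\sqrt{\log\rho}/(\sqrt\rho\log n)$, and the number of blocks jumps to $n^{1/(2+2\Delta)}$, up to powers of $\rho$. All our algorithms run in polynomial time.

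## 1 Introduction

Links in a social network are driven by hidden features. Often the distribution of these features matters more than the feature of any one person: an analyst wants to know whether a population is split into camps or spread along a spectrum. Li, Wong, Liu and Kanade [LWLK17] put both possibilities in one model. Each node draws a position from an unknown distribution $D$ on $[0,1]$, and nodes at distance $t$ are linked with probability proportional to $1/(t^\Delta+c_1)$, where $\Delta>1$.

**Block Worlds.** If $D$ has $k$ atoms, the graph is a stochastic blockmodel with $k$ communities.

**The Small World.** If $D$ is uniform, the graph is a small-world network.

**The Inference Problem.** The algorithm of [LWLK17] estimates individual positions when the degree $\rho$ is polylogarithmic, and the world is read from their histogram. But no node can be located to better than order $\rho^{-1/2}$, even if all other positions are known. We ask how far below this scale the graph as a whole can see.

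**Our Contributions.** We answer this question, with matching lower bounds, for degrees between a power of $\log n$ and a small power of $n$.

*1. Learning the world.* We find the minimax Wasserstein rate for $D$ up to constants. For even $\Delta$ it is the rate of deconvolution with noise level $\rho^{-1/2}$. For every other $\Delta$ the kernel has a singularity at the origin, which we call a cusp, and the rate improves by a factor $\sqrt{\log n/\log\rho}$.

*2. Telling the worlds apart.* With a cusp, the small world can be distinguished from every block world with up to about $n^{1/(2+2\Delta)}$ blocks, and this exponent is optimal. Thus a graph of polylogarithmic degree reveals granularity at a polynomially small scale, although its world can be learned only at a polylogarithmic rate. At such degrees the limit is about $n^{1/5}$ blocks for $\Delta=3/2$ and $n^{1/8}$ for $\Delta=3$, but it is polylogarithmic for $\Delta=2$.

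*3. Nearly unbiased node statistics.* Both algorithms use estimates of smooth functions of a node's position whose bias is $\rho^{O(1)}n^{-1/2}$. These need no regularity of $D$. They also estimate the variance of $D$, a natural measure of polarization, at this nearly parametric rate.

**Additional Related Work.** *1. Latent positions.* Later work improves the recovery of individual positions and of the latent geometry [GIV23, HJM24]. Janssen, Lin and Smith [JLS26] study kernels whose boundary behavior allows the order of the nodes to be estimated faster than their positions. Abbe, Li and Sly [ALS23] consistently estimate the leading part of a sparse graphon from weighted star counts. We borrow that device; see also [BCL11]. To our knowledge, sharp rates for the latent distribution in the present model were not known.

*2. Mixture models.* For $n$ independent coins, each tossed $t\gtrsim\log n$ times with $t$ at most a small power of $n$, the distribution of the biases is learnable at the rate $1/\sqrt{t\log n}$ [VKVK19]. Our moment matching follows this line of work [HJW18]. A subgaussian mixture of Gaussians is indistinguishable from one with $O(\log n)$ atoms [PW20]. Our results for even $\Delta$ are network analogues of these facts. For other $\Delta$, both analogies fail.

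**Organization.** Section 2 gives the model and results. Section 3 describes the algorithms and Section 4 the lower bounds. The longer proofs are in Appendices A–C.

## 2 Preliminaries and Summary of Results

**The Model.** Fix $\Delta>1$ and let $\kappa(t)=h(|t|^\Delta)$, where $h$ is real-analytic on $[0,\infty)$ with $0<h\le1$ and $h'<0$. The choice $h(s)=c_0/(s+c_1)$ gives the simplified (non-bipartite) model of [LWLK17].

Positions $x_1,\dots,x_n$ are i.i.d. from $D$ on $[0,1]$. Given them, the edge indicators $A_{uv}$ are independent with means $\rho\kappa(x_u-x_v)/n$. We observe only $A$, whose law is $\mathbb P_D$. The kernel and $\rho$ are known. Throughout, $n$ is large and
$$\log^{C_*}n\le\rho\le n^{1/C_*} \tag{1}$$
for a sufficiently large constant $C_*$.

Let $U$ be the uniform distribution on $[0,1]$. For fixed $B\ge2$ and $\beta>0$, let $\mathcal U_B$ consist of the distributions with a density between $1/B$ and $B$ on $[0,1]$. Let $\mathcal V_\beta$ consist of all distributions with variance at least $\beta$. Since $D$ is identifiable only up to isometry, our loss is
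$$W(D,D')=\min_{\tau(x)=\pm x+t}W_1(\tau_\#D,D'),$$
where $W_1$ is the Wasserstein distance and $\tau_\#D$ is the image of $D$ under $\tau$.

**Basic Notation.** Constants $c,C$ and implied constants may depend on $\kappa,B,\beta$. They do not depend on $C_*$, which is chosen last. Hence fixed powers of $\log n$ are dominated by $\rho^c$, and $\rho^{O(1)}$ is dominated by $n^c$. We write whp for probability $1-O(1/\rho)$. Put $L=\lceil20\log n\rceil$, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\hat\mu(l)=\int e^{-\mathrm ilx}d\mu(x)$. Linear programs over measures use a grid of mesh $1/n$.

**Theoretical Results.**

**Theorem 2.1 (Learning).** *Under (1),*
$$\inf_{\tilde D}\sup_{D\in\mathcal U_B}\mathbb E\,W(\tilde D,D)\asymp
\begin{cases}\dfrac1{\sqrt{\rho\log n}}&\text{if }\Delta\text{ is an even integer},\\[3mm]
\dfrac{\sqrt{\log\rho}}{\sqrt\rho\,\log n}&\text{otherwise.}\end{cases}$$
*Both rates are attained in polynomial time. For every $\Delta>1$, the first rate is also attained uniformly over $\mathcal V_\beta$.*

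Let $k^*$ be the largest $k$ for which some test distinguishes $U$ from all distributions with at most $k$ atoms, with both error probabilities at most $1/4$.

**Theorem 2.2 (Testing).** *Under (1), $k^*\asymp\sqrt{\rho\log n}$ if $\Delta$ is an even integer. Otherwise,*
$$\rho^{-C}n^{1/(2+2\Delta)}\le k^*\le\rho^{C}n^{1/(2+2\Delta)}.$$
*The lower bounds on $k^*$ are attained by polynomial-time tests with vanishing error.*

**Smooth Functions.** Call $f$ *$\Omega$-smooth* if $|f^{(i)}|\le\Omega^i$ for $0\le i\le L$. We use four elementary facts.

- **(S1)** The product of an $\Omega$-smooth and an $\Omega'$-smooth function is $(\Omega+\Omega')$-smooth.
- **(S2)** For an interval $I$ and $r>0$, there is an $O(L/r)$-smooth *cutoff* $0\le\chi\le1$ that equals $1$ on $I$ and vanishes beyond distance $r$ from $I$. It is an indicator convolved with $L+1$ uniform densities of width $r/(L+1)$ [Hör83, Ch. 1].
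- **(S3)** If $f$ is holomorphic within distance $r$ of $I$, and $|f(z)|\le e^{\Omega|\mathrm{Im}\,z|}$ there, then $f$ is $O(\Omega+L/r)$-smooth on $I$. This is Cauchy's estimate with radius $\min(r,i/\Omega)$.
- **(S4)** If $f=\sum_lf_le^{\mathrm ilx}$ is $\Omega$-smooth on $\mathbb T$ and $1\le\Omega\le n$, then $|f_l|\le\min(1,(\Omega/|l|)^L)$. Hence $\sum_{|l|>3\Omega}|l||f_l|\le n^{-10}$.

**Approximation Tools.** The following are classical [DL93].

- A trigonometric polynomial $q$ of degree $\Omega$ satisfies Bernstein's inequality $\|q'\|_p\le\Omega\|q\|_p$.
- The Jackson kernel $\mathcal J_\Omega$ is an even, nonnegative trigonometric polynomial of degree at most $\Omega$, with integral $1$ and second moment $O(\Omega^{-2})$. So $\|f-\mathcal J_\Omega*f\|_\infty\le C\,\mathrm{Lip}(f)/\Omega$.
- A $1$-Lipschitz function bounded by $1$ on $[-2,2]$ is within $C/m$ of a polynomial of degree $m$ with coefficients at most $C^m$.
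- The de la Vallée Poussin convolution operator $\mathcal P_\Omega$ fixes trigonometric polynomials of degree $\Omega$, outputs degree at most $2\Omega$, and has norm at most $3$.

**The Cusp.** Multiply $\kappa$ by a fixed even $C^\infty$ function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Regard the result as a function $\bar\kappa$ on $\mathbb T$, and put $\kappa_l=\int\bar\kappa(t)e^{-\mathrm ilt}dt$. Near zero, $\bar\kappa$ is a power series in $|t|^\Delta$. If $\Delta$ is not an even integer, the Fourier asymptotics of power singularities [Lig58] give
$$\kappa_l=\gamma|l|^{-1-\Delta}\big(1+O(1/|l|)\big),\qquad\gamma=-2h'(0)\Gamma(1+\Delta)\sin(\pi\Delta/2)\ne0. \tag{2}$$
Also $|\bar\kappa^{(i)}(t)|\le C_i|t|^{\Delta-i}$ for $i\ge1$. So the $L^1$ moduli of smoothness of $\bar\kappa$ and $\bar\kappa'$, of any fixed order above $1+\Delta$, are $O(t^{1+\Delta})$ and $O(t^\Delta)$. Jackson's theorem in $L^1$ gives
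$$\|\bar\kappa-\mathcal P_\Omega\bar\kappa\|_1\le C\Omega^{-1-\Delta},\qquad\|\bar\kappa'-\mathcal P_\Omega\bar\kappa'\|_1\le C\Omega^{-\Delta}. \tag{3}$$

## 3 Our algorithms

Take five disjoint groups $V_0,\dots,V_4$ of $\lfloor n/5\rfloor$ nodes each. The first two set up a coordinate system. The third measures the low frequencies of $D$. The edges between the last two measure what lies beyond.

### 3.1 Probes

**Proposition 3.1.** *For every $D$, the variance of $D$ can be estimated within $o(1)$ whp.*

*If $D\in\mathcal V_\beta$, then whp over the positions and edges within $V_0\cup V_1$ there is an isometry $\tau(x)=\pm(x-\mathbb Ex_1)+o(1)$ with the following property. Let $f$ be $\Omega$-smooth on $\mathbb T$, where $\sqrt\rho\le\Omega\le\rho$. From the edges between any further node $v$ and $V_0\cup V_1$, one can compute in polynomial time a number $Z_v(f)$ such that*
$$\big|\mathbb E[Z_v(f)\mid x_v]-f(\tau x_v)\big|\le\rho^{O(1)}n^{-1/2},\qquad\mathbb E[|Z_v(f)|^2\mid x_v]\le\rho^{O(1)}e^{C\Omega^2/\rho}.$$

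We call $Z_v(f)$ a *probe*. It extends to multiples of smooth functions by scaling, and we take it real when $f$ is real.

**Intuition.** The expected number of neighbors of $v$ in a distant set of nodes is an analytic, monotone function of $x_v$. This function is unknown, because the nodes in the set are only roughly located. Two distant sets can, however, calibrate each other to polynomial accuracy. Appendix A gives the proof.

In this section and Appendix B we condition on $V_0\cup V_1$ and use the coordinates $\tau$. Thus $D$ lives on a unit interval inside $[-2,2]$, and the remaining nodes, together with their probes, are i.i.d.

### 3.2 Learning the world

Let $\Omega_*=\lfloor c\sqrt{\rho\log n}\rfloor$, with $c$ so small that $e^{C\Omega_*^2/\rho}\le n^{1/10}$. Average $Z_v(e^{-\mathrm ilx})$ over $v\in V_2$. By Chebyshev's inequality and a union bound, whp
$$\text{every }\hat D(l)\text{ with }|l|\le\Omega_*\text{ is known within }n^{-1/3}. \tag{4}$$
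A linear program finds a probability measure $\tilde D$ on $[-2,2]$ that matches these values within $O(n^{-1/3})$. A $1$-Lipschitz function on $[-2,2]$ that vanishes at $0$ extends to a bounded $O(1)$-Lipschitz function on $\mathbb T$. Convolving it with $\mathcal J_{\Omega_*}$ shows that
$$W_1(\tilde D,D)\le C/\Omega_*+C\Omega_*n^{-1/3}=O(1/\sqrt{\rho\log n}). \tag{5}$$
A cusp lets us go further.

**Proposition 3.2.** *If $\Delta$ is not an even integer and $D\in\mathcal U_B$, a polynomial-time estimator has error $O(\sqrt{\log\rho}/(\sqrt\rho\log n))$ whp.*

**Intuition.** Probing one node at frequency $j$ costs a factor $e^{Cj^2/\rho}$ in variance. With a cusp, a wave of frequency $j$ passes along an edge with only polynomial loss. Multiplying the waves received from $m$ neighbors gives frequency $mj$ at cost $\rho^{O(m)}e^{Cmj^2/\rho}$. Taking $j\asymp\sqrt{\rho\log\rho}$ and $m\asymp\log n/\log\rho$ keeps this cost below $n$. Appendix B gives the proof.

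The loss is bounded, so failure events add only $O(1/\rho)$ to the risk. Thus (5) and Proposition 3.2 give the upper bounds in Theorem 2.1.

### 3.3 Telling the worlds apart

First reject $U$ if the estimated variance is below $1/20$. Since $U$ has variance $1/12$, we may then assume $D\in\mathcal V_{1/24}$.

A distribution with $k$ atoms is at distance at least $1/(4k)$ from $U$. So (5) gives a test for $k\le c\sqrt{\rho\log n}$, which is what we need for even $\Delta$.

Now suppose that $\Delta$ is not an even integer. Let $\chi$ be a cutoff that equals $1$ on $[-\frac18,\frac18]$ and is supported in $[-\frac14,\frac14]$. Put $\mu=\chi D$ and $J=\lceil\sqrt\rho\rceil$. Consider the high-frequency energy
$$Q=2\pi\iint\kappa(x-y)\,d\mu(x)d\mu(y)-\sum_{|l|\le J}\kappa_l|\hat\mu(l)|^2=\sum_{|l|>J}\kappa_l|\hat\mu(l)|^2.$$
Estimate $\hat\mu(l)$ by averaging $Z_v(\chi e^{-\mathrm ilx})$ over $V_2$. Estimate the double integral by averaging $\frac n\rho A_{uv}Z_u(\chi)Z_v(\chi)$ over $V_3\times V_4$.

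Each term of the last average has second moment $\rho^{O(1)}n$. Terms sharing exactly one node have covariance at most $\rho^{O(1)}$, and disjoint terms are independent. Hence $Q$ and $\hat\mu(0)$ are known whp within some $\varepsilon=\rho^{O(1)}n^{-1/2}$. The test accepts $U$ if the estimate of $\hat\mu(0)$ is at least $1/5$ and the estimate of $|Q|$ is at most $2\varepsilon$.

*Case 1: $D$ is uniform.* Then $\mu=\chi\,dx$, so $\hat\mu(0)\ge1/4$, and $|Q|=O(n^{-10})$ by (S4). The test accepts.

*Case 2: $D$ has at most $k$ atoms.* If $\hat\mu(0)<1/8$, the test rejects. Otherwise, positivity of the Fejér kernel gives
$$\sum_{|l|<M}|\hat\mu(l)|^2\ge M\sum_x\mu(\{x\})^2\ge\frac M{64k}.$$
Take $M=64k(2J+2)$. The frequencies $J<|l|<M$ then contribute at least $1$ to the left side. By (2), all $\kappa_l$ with $|l|>J$ have the same sign, so $|Q|\ge c(kJ)^{-1-\Delta}$. This exceeds $3\varepsilon$ when $k\le\rho^{-C}n^{1/(2+2\Delta)}$, and the test rejects.

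This proves the lower bounds on $k^*$.

## 4 Lower bounds

Appendix C proves the following three statements.

**Proposition 4.1.** *Let $\Delta$ be an even integer and $k\ge C\sqrt{\rho\log n}$. If $D$ and $U$ have the same moments of degree below $k$, then $\mathrm{TV}(\mathbb P_D,\mathbb P_U)=o(1)$.*

**Proposition 4.2.** *For every $\Delta>1$ there are $D,D'\in\mathcal U_2$, both symmetric about $1/2$, with $W_1(D,D')\ge c\sqrt{\log\rho}/(\sqrt\rho\log n)$ and $\mathrm{TV}(\mathbb P_D,\mathbb P_{D'})=o(1)$.*

**Proposition 4.3.** *For every $\Delta>1$ and integer $M\ge C\rho$, some $D$ with $O(M)$ atoms satisfies $\mathrm{TV}(\mathbb P_D,\mathbb P_U)\le\rho^{O(1)}\sqrt n\,M^{-1-\Delta}+o(1)$.*

**Completing the proofs of the theorems.** The upper bounds on $k^*$ follow from Proposition 4.3, and from Proposition 4.1 applied to the $k$-point Gauss–Legendre rule.

For Theorem 2.1, note that $W\ge W_1/2$ for two distributions with the same mean, one of which is symmetric. Indeed, reflections can be ignored, and after a shift by $t$ the distance is at least $\max(|t|,W_1-|t|)$. Le Cam's two-point bound and Proposition 4.2 now give the second rate.

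For even $\Delta$, let $s_k$ be the sign of the Chebyshev polynomial of the second kind of degree $k$, rescaled to $[0,1]$. It is orthogonal to all polynomials of degree below $k$ [DL93]. So Proposition 4.1 applies to the density $1+s_k/2$, which lies in $\mathcal U_2$. Its distribution function minus that of $U$ has slope $\pm\frac12$ on each of $k+1$ intervals. Therefore $W_1\ge1/(8(k+1))$, which gives the first rate. ∎

**Discussion.** Our block worlds use the same kernel as the small world, as in [LWLK17]; we do not treat blockmodels with an arbitrary connection matrix. We leave open the sharp rates at bounded degree and in the bipartite model. We also do not know whether Proposition 3.2 extends from $\mathcal U_B$ to $\mathcal V_\beta$.

## A Construction of the probes

This section proves Proposition 3.1. We use the following observation twice. Take a distribution on $[-1,1]$ with variance at least $\beta/2$, and cut the line into bins of small width $w$. Then there are two bins, each of mass at least $cw$, whose centers are at least $d$ apart, for a constant $d=d(\beta)>0$. Otherwise the light bins would carry mass $O(c)$ and the rest would lie in an interval of length $d+w$, making the variance too small.

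**Step 1. Coarse positions.** This step is standard spectral estimation [Cha15]. Let $K=(\kappa(x_u-x_v))_{u,v\in V_0}$, and restrict $A$ to $V_0$. The matrix Bernstein inequality [Tro12] gives $\|\frac n\rho A-K\|\le n/r$ whp, where $r=\lceil\rho^{1/3}\rceil$.

Rounding the positions to $r$ values gives a matrix $K_r$ of rank at most $r$ with $\|K-K_r\|_F\le Cn/r$. So the best rank-$r$ approximation $\tilde K$ of $\frac n\rho A$ satisfies
$$\|\tilde K-K_r\|_F\le2\sqrt{2r}\,\|\tfrac n\rho A-K_r\|\le Cn/\sqrt r.$$
Clip the entries of $\tilde K$ to $[\kappa(1),\kappa(0)]$ and apply $\kappa^{-1}$, which is Hölder continuous. This estimates the squared distances with root mean square error $\rho^{-c}$.

Centering the rows and columns of the true matrix of squared distances gives $-2zz^{\mathsf T}$, where $z_u=x_u-\bar x$. By Weyl's inequality we obtain the variance within $o(1)$. If $D\in\mathcal V_\beta$, the Davis–Kahan theorem gives estimates $y_u\in[-1,1]$ of $\pm z_u$ with root mean square error $\epsilon=\rho^{-c}$. We adopt the corresponding coordinates $\pm(x-\bar x)$.

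Apply the observation to these $y_u$ with $w=\epsilon^{1/4}$, obtaining bins with centers $a$ and $a'$. The true positions of the nodes in each bin are on average within $O(w)$ of its center.

Take a new node $v$ at any position $x$. With probability $1-n^{-20}$, its numbers of neighbors in the two bins give $\kappa(x-a)$ and $\kappa(x-a')$ within $O(w+\sqrt{\log n/(\rho w)})$. The quantity $(x-a)^2-(x-a')^2$ is affine in $x$, with slope of size at least $2d$. So we obtain $y_v\in[-1,1]$ with
$$\Pr[\,|y_v-x_v|>\rho^{-c}\mid x_v\,]\le n^{-20}. \tag{6}$$

**Step 2. Anchors.** Apply the observation to $(y_v)_{v\in V_1}$ with $w=d/20$. This gives sets $S_1,S_2\subset V_1$ of size at least $cn$. Let $I_1,I_2$ be the intervals of length $d/10$ concentric with the two bins. By (6), the empirical distribution $\alpha_i$ of the true positions in $S_i$ lies inside $I_i$ with a constant margin.

For a probability measure $\alpha$ on $I_i$, put $g_\alpha=\kappa*\alpha$. On any bounded interval at constant distance from $I_i$, this function is monotone with $|g_\alpha'|\asymp1$. Both $g_\alpha$ and its inverse therefore extend holomorphically, with bounded derivatives, to neighborhoods of constant radius. These bounds are uniform in $\alpha$.

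Let $N$ be the number of neighbors in $S_i$ of an outside node at position $x$, and let $\lambda=\rho|S_i|/n\asymp\rho$. For $|l|\le C\rho$,
$$\mathbb E(1+\mathrm il/\lambda)^N=\prod_{u\in S_i}\Big(1+\frac{\mathrm il\,\kappa(x-x_u)}{|S_i|}\Big)=e^{\mathrm ilg_{\alpha_i}(x)}+O(l^2/n),\qquad\mathbb E|1+\mathrm il/\lambda|^{2N}\le e^{l^2/\lambda}. \tag{7}$$
The edges between $S_1$ and $S_2$ have not been used. Averaging over these two sets, we learn whp all the numbers
$$\int e^{\mathrm ilg_{\alpha_1}}d\alpha_2\quad\text{and}\quad\int e^{\mathrm ilg_{\alpha_2}}d\alpha_1,\qquad|l|\le\sqrt\rho,$$
within $\delta=\rho/\sqrt n$.

**Step 3. Calibration.** We use an alternating iteration, similar to the fixed-point method for degree equations in [CDS11]. Start with $\tilde\alpha_1$ equal to the empirical distribution of $(y_v)_{v\in S_1}$.

Given $\tilde\alpha_1$, use a linear program to find a probability measure $\tilde\alpha_2$ on $I_2$ such that $\int e^{\mathrm ilg_{\tilde\alpha_1}}d\tilde\alpha_2$ matches the estimate of $\int e^{\mathrm ilg_{\alpha_1}}d\alpha_2$ for all $|l|\le\sqrt\rho$. The tolerance is $2\delta$ in the real and imaginary parts. Then exchange the roles of $1$ and $2$, and repeat for $C\log n$ rounds.

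For the analysis, define the displacement $e_2$ on the support of $\alpha_2$ by
$$g_{\tilde\alpha_1}(x+e_2(x))=g_{\alpha_1}(x),$$
and define $e_1$ symmetrically. Initially $|e_2|=O(\rho^{-c})$. Whenever $|e_2|=o(1)$, the program is feasible: take the image of $\alpha_2$ under $x\mapsto x+e_2(x)$, rounded to the grid.

Let $y\in[-2,2]$ be at constant distance from $I_2$. By (S1)–(S3), the function $s\mapsto\kappa(y-g_{\tilde\alpha_1}^{-1}(s))$ agrees on $g_{\tilde\alpha_1}(I_2)$ with a constant multiple of an $O(L)$-smooth function on $\mathbb T$. Expanding it by (S4) shows that every solution of the program satisfies
$$g_{\tilde\alpha_2}(y)=\int\kappa(y-x-e_2(x))\,d\alpha_2(x)+O(L\delta). \tag{8}$$
In particular, the next displacement $e_1$ is well defined and is $o(1)$. Its defining equation becomes
$$\int\big[\kappa(y-x+e_1(y)-e_2(x))-\kappa(y-x)\big]\,d\alpha_2(x)=O(L\delta).$$
In this range $\kappa'$ has constant sign and $|\kappa'|\asymp1$. The mean value theorem gives
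$$e_1(y)=\int w_y(x)e_2(x)\,d\alpha_2(x)+O(L\delta),$$
where $w_y\ge c$ is a probability density with respect to $\alpha_2$. Hence
$$\max|e_1|\le\max|e_2|+O(L\delta),\qquad\operatorname{osc}e_1\le(1-c)\operatorname{osc}e_2+O(L\delta).$$

By induction, all displacements remain $O(\rho^{-c})$. The last two are within $O(L\delta)$ of a common constant $t$. Shift the coordinates of all true positions by $t$; this defines $\tau$. In these coordinates (6) persists with a smaller $c$, and (8) gives
$$g_{\tilde\alpha_i}=g_{\alpha_i}+O(L\delta)\quad\text{at constant distance from }I_i. \tag{9}$$

**Step 4. The probes.** By (S4), it suffices to treat $f(x)=e^{\mathrm ijx}$ with $|j|\le3\Omega$, at the cost of a factor $\rho^{O(1)}$.

Given $y_v$, choose $i$ such that $I_i$ is at distance at least $d/3$ from $y_v$. Let $I$ be the interval of length $d/10$ centered at $y_v$. By (S1)–(S3), the function $\exp(\mathrm ijg_{\tilde\alpha_i}^{-1}(s))$ agrees near $g_{\tilde\alpha_i}(I)$ with an $O(\Omega)$-smooth function $\Phi(s)=\sum_l\Phi_le^{\mathrm ils}$ on $\mathbb T$. With $N$ the number of neighbors of $v$ in $S_i$, set
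$$Z_v(f)=\sum_{|l|\le C\Omega}\Phi_l\,(1+\mathrm il/\lambda)^N.$$

Given $x_v$, the edges from $v$ to $V_1$ are independent of $y_v$. By (7), conditionally on $x_v$ and $y_v$, the probe has second moment at most $C\Omega^2e^{C\Omega^2/\rho}$. Its conditional mean is $\Phi(g_{\alpha_i}(x_v))+O(\Omega^3/n)$, which is always bounded. When $x_v\in I$, (9) shows that this mean is $f(x_v)+\rho^{O(1)}n^{-1/2}$. By (6), the event $x_v\notin I$ has probability at most $n^{-20}$. ∎

## B Learning through the cusp

This section proves Proposition 3.2. Put
$$j=\lceil\sqrt{\rho\log\rho}\rceil,\qquad m=\lfloor c\log n/\log\rho\rfloor,$$
with $c$ chosen in Step 3. Our target error is $O(1/(jm))$. Note that $(\Omega_*/j)^2\asymp m$, and that this exceeds any given constant once $C_*$ is large. We condition on $V_2$ and on (4), and call a quantity *negligible* if it is at most $\rho^{O(1)}n^{-1/3}$.

Let $p$ be the density of $D$. The extreme values of $y_v$ over $V_1$ locate the ends of its support within $O(\rho^{-c})$. So we know intervals $I'\subset I$ inside the support, with $D(I')=1-O(1/L)$, and an $O(L^2)$-smooth cutoff $\chi$ that equals $1$ on $I'$ and is supported in $I$.

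Put $p^+=p+1_{\mathbb T\setminus I}$. Then $1/B\le p^+\le B+1$ on $\mathbb T$, and (4) also gives the Fourier coefficients of $p^+$.

**Step 1. Flattening the density.** The unknown density would distort the wave we want to send. We cancel its low frequencies first.

**Lemma B.1.** *For every constant $K\ge1$ there is a real trigonometric polynomial $b$ of degree $O(Kj)$, with $\|b\|_\infty\le2B$, such that the Fourier coefficients of $bp^+-1$ vanish for $|l|\le4Kj$.*

*Proof.* Let $\mathcal J=\mathcal J_{K'j}$, and let $q$ be a real trigonometric polynomial of degree at most $4Kj$. By Bernstein's inequality,
$$\|\mathcal J*(p^+q)-q\,(\mathcal J*p^+)\|_1\le\frac{C\|q'\|_1}{K'j}\le\frac{CK}{K'}\|q\|_1.$$
Since $\mathcal J*p^+\ge1/B$, taking $K'/K$ large gives $\|\mathcal J*(p^+q)\|_1\ge\|q\|_1/(2B)$.

The functional $\mathcal J*(p^+q)\mapsto\int q$ is therefore well defined on a subspace of $L^1$, with norm at most $2B$. By the Hahn–Banach theorem it is represented by some $b_0$ with $\|b_0\|_\infty\le2B$. Then $b=\mathcal J*b_0$ satisfies $\int bp^+q=\int q$ for every such $q$. ∎

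Using (4), a linear program finds a polynomial $b$ of this degree, with $\|b\|_\infty\le3B$, for which these Fourier coefficients are negligible.

**Step 2. Sending a wave along an edge.** Define
$$f=\chi\,b\,e^{\mathrm ijx},\qquad G=\bar\kappa*(fp)/\kappa_j.$$
The function $f$ is a constant multiple of an $O(j)$-smooth function. Write $fp=\chi e^{\mathrm ijx}+w$, where $w=\chi e^{\mathrm ijx}(bp^+-1)$.

The function $w$ is bounded independently of $K$. By (S4) applied to $\chi$, its Fourier coefficients with $|l|\le2Kj$ are negligible. So $\bar\kappa*w$ equals $(\bar\kappa-\mathcal P_{Kj}\bar\kappa)*w$ up to a negligible error, and (3) applies.

For the other term, (2) gives $\kappa_{j+l}/\kappa_j=1+O(L^2/j)$ on the $O(L^2)$ frequencies $l$ that carry $\chi$. Altogether,
$$G=\chi e^{\mathrm ijx}+R,\qquad\|R\|_\infty+\|R'\|_\infty/j\le CK^{-\Delta}+o(1)\le1/10$$
for a large constant $K$. In particular $|G|\le2$.

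Although $G$ depends on $D$, (4) lets us compute $\mathcal P_{\Omega_*/4}G$ up to a negligible error. Call the result $\tilde G$. By (2), (3) and $\Delta>1$,
$$\|\tilde G-G\|_\infty\le C(j/\Omega_*)^{1+\Delta}\le C/m,\qquad\|\tilde G'-G'\|_\infty\le Cj(j/\Omega_*)^\Delta\le j/10.$$

Take a partition of unity by translated bumps $\omega_i\ge0$, with $\|\omega_i''\|_\infty\le Cj^2$, supported on windows $J_i=[a_i-1/j,a_i+1/j]$. Keep the $O(j)$ windows that lie in $I'$. Their bumps sum to $1$ outside a set of $D$-mass $O(1/L)$.

Let $G_i=\mathrm{Im}(e^{-\mathrm ija_i}G)$, and define $\tilde G_i$ likewise. On $J_i$ we have $\tilde G_i'\ge j(\cos1-0.2)>j/3$. Let $H_i$ be the inverse of $\tilde G_i|_{J_i}$, extended by constants to $\mathbb R$. It is $(3/j)$-Lipschitz, and
$$|H_i(G_i(x))-x|\le C/(jm)\qquad(x\in J_i). \tag{10}$$
Finally put $\bar\omega_i=\mathcal J_{\Omega_*}*\omega_i$. This function is nonnegative and $\Omega_*$-smooth, and
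$$\|\bar\omega_i-\omega_i\|_1\le C\|\omega_i''\|_1/\Omega_*^2\le C/(jm). \tag{11}$$

**Step 3. Counting stars.** Let $\mu_i$ be the image of $\bar\omega_iD$ under $G_i$. It is a measure on $[-2,2]$ of mass $O(1/j)$. We estimate its moments.

For $u\in V_3$, put $Y_u=\mathrm{Im}(e^{-\mathrm ija_i}Z_u(f))/\kappa_j$. Since $j^2/\rho=O(\log\rho)$, we have $\mathbb E[Y_u^2\mid x_u]\le\rho^{O(1)}$. For $v\in V_4$,
$$\mathbb E[\tfrac n\rho A_{uv}Y_u\mid x_v]=G_i(x_v)+\rho^{O(1)}n^{-1/2}.$$
For $0\le s\le m$, average
$$Z_v(\bar\omega_i)\prod_{r=1}^s\tfrac n\rho A_{u_rv}Y_{u_r}$$
over $v\in V_4$ and distinct $u_1,\dots,u_s\in V_3$. The mean is the $s$th moment of $\mu_i$, up to $C^s\rho^{O(1)}n^{-1/2}$.

For the variance, terms with disjoint node sets are independent. If two terms share $e$ edges, their product has absolute mean at most $n^{1/10}\rho^{O(s+1)}(n/\rho)^e$. The fraction of pairs of terms that share a node is $O((s+1)^2/n)$. The fraction that share $e\ge1$ edges is at most $Cn^{-1}(Cs^2/n)^e$.

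So the variance is at most $n^{-9/10}\rho^{O(m+1)}\le n^{-3/4}$, if the constant in $m$ is small. Whp all these moments, for all windows, are known within $n^{-1/4}$.

A linear program now finds nonnegative measures $\tilde\mu_i$ on $[-2,2]$ that match the estimates within $2n^{-1/4}$. For every $1$-Lipschitz $\phi$ bounded by $1$, polynomial approximation gives
$$\Big|\int\phi\,d(\tilde\mu_i-\mu_i)\Big|\le C/(jm)+C^mn^{-1/4}=O(1/(jm)). \tag{12}$$

**Step 4. Assembling the estimate.** Let $\nu=\sum_i(H_i)_\#\tilde\mu_i$. Take a $1$-Lipschitz $\phi$ on $\mathbb T$ bounded by $1$, and put $\phi_1=\phi-\mathcal J_j*\phi$. Then $\|\phi_1\|_\infty=O(1/j)$ and $\mathrm{Lip}(\phi_1)\le2$. So $\phi_1\circ H_i$ has supremum and Lipschitz constant $O(1/j)$. Applying (12), (11) and (10) in turn,
$$\int\phi_1\circ H_i\,d\tilde\mu_i=\int\phi_1\omega_i\,dD+O\Big(\frac1{j^2m}\Big).$$
Sum over the $O(j)$ windows. The uncovered mass contributes $O(1/(jL))$, so $\int\phi_1\,d\nu=\int\phi_1\,dD+O(1/(jm))$.

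The measure $\mathcal J_j*D$ is known from (4) up to a negligible error. Hence we can compute the signed measure
$$\mathcal J_j*D+\nu-\mathcal J_j*\nu$$
up to a negligible error, and it is within $O(1/(jm))$ of $D$ in the bounded-Lipschitz norm. A last linear program finds the nearest probability measure on $[-2,2]$. That measure is within $O(1/(jm))$ of $D$ in $W_1$. ∎

## C Proofs of the lower bounds

Put $\psi=-\frac n\rho\log(1-\rho\kappa/n)$. The graph is the support of a multigraph with independent Poisson multiplicities $N_{uv}$ of rates $\rho\psi(x_u-x_v)/n$. The function $\psi$ has the same form as $\kappa$, with bounds uniform in $n$. In particular $c\le\psi\le2$ on $[-1,1]$, and $\psi$ decreases in $|t|$.

The formula for a product of Poisson laws makes sense for complex rates $\lambda_e$ with positive real part. The resulting measure has total variation norm
$$\exp\sum_e(|\lambda_e|-\mathrm{Re}\,\lambda_e)\le\exp\sum_e\frac{(\mathrm{Im}\,\lambda_e)^2}{2\,\mathrm{Re}\,\lambda_e}. \tag{13}$$

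### C.1 Proof of Proposition 4.1

For even $\Delta$, $\psi$ is holomorphic near $[-1,1]$. Fix an event, and fix all positions except $x_v$. Let $t=\sqrt{L/\rho}$. By (13), the probability of the event extends, as a function of $x_v$, to the Bernstein ellipse of $[0,1]$ with parameter $e^t$. It is bounded there by $e^{C\rho t^2}=e^{CL}$.

Truncating its Chebyshev series gives a polynomial of degree below $k$ with error at most $Ct^{-1}e^{CL-kt}\le n^{-10}$ on $[0,1]$. So changing the law of $x_v$ from $U$ to $D$ changes the probability by at most $2n^{-10}$. Do this for each node in turn. ∎

### C.2 Proof of Proposition 4.2

The cusp reveals the size of a fast oscillation in the density. We show that it does not reveal the phase.

Fix $a$ with $1/(1+\Delta)<a<1/2$, which is possible because $\Delta>1$. Put $\eta=\rho^{-a}$ and $m=\lceil C_1\log n/\log\rho\rceil$. Let $F$ be the least multiple of $2\pi$ above $C_2\sqrt{m\rho L}$. Here $C_1$ and $C_2$ are large constants, so $F\asymp\sqrt\rho\log n/\sqrt{\log\rho}$.

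Take a cutoff, symmetric about $1/2$, that equals $1$ on $[0.4,0.6]$ and is supported in $[0.3,0.7]$. Convolve it with the centered uniform density of width $2\pi/F$. The result $\chi$ is $O(L)$-smooth, is supported in $[\frac14,\frac34]$, and satisfies $\int\chi e^{\mathrm iFx}dx=0$. Hence
$$p_\theta(x)=1+\tfrac13\chi(x)\cos(Fx+\theta)$$
is a density in $\mathcal U_2$. Both $p_0$ and $p_\pi$ are symmetric about $1/2$. Testing against $\cos(Fx)/F$ gives $W_1(p_0,p_\pi)\ge c/F$. It remains to show that the law of the graph hardly depends on $\theta$.

**Step 1. Near and far edges.** Let $\omega$ be an even cutoff that equals $1$ on $[-\eta/2,\eta/2]$ and is supported in $[-\eta,\eta]$. Set
$$\psi_{\rm near}=\omega\,(\psi-\psi(\eta))\ge0,\qquad\psi_{\rm far}=\psi-\psi_{\rm near}\ge c.$$
Given the positions, the graph is the support of the union of two independent parts. The *far* multigraph has rates $\rho\psi_{\rm far}/n$. The *near* graph has edge probabilities $r_{uv}=1-\exp(-\rho\psi_{\rm near}(x_u-x_v)/n)$. Let $P_\theta$ be the joint law of the two parts. The near graph is very sparse:
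$$\lambda:=\rho\int\psi_{\rm near}\le C\rho\eta^{1+\Delta}\le\rho^{-c}.$$

For $\eta/2\le|t|\le1$, the function $\psi-\psi(\eta)$ is holomorphic and $O(|t|^\Delta)$ on the disc of radius $c|t|$ about $t$. Cauchy's estimate, Leibniz's rule and $L\eta^{\Delta-1}\le1$ give
$$|\psi_{\rm far}^{(i)}|\le C(CL/\eta)^{i-1}\qquad(1\le i\le L). \tag{14}$$

**Step 2. Translating a small set of nodes.** Translate at most $m$ nodes by a common amount $t$, within $[0,1]$, and keep the other positions fixed. Let $Q_t$ be the law of the far multigraph. We claim that, in total variation norm,
$$\|\partial_t^iQ_t\|\le e^{CL}(m\rho L)^{i/2}\qquad(0\le i\le L). \tag{15}$$

At most $mn$ rates depend on $t$. Replace each by its Taylor polynomial of degree $L$ at a given point $t_0$. This does not change the derivatives in (15) at $t_0$.

Put $\zeta=\sqrt{L/(m\rho)}$. Since $a<1/2$, we have $\zeta L/\eta\le1$. By (14), each rate moves by $O(\zeta\rho/n)$ on the complex disc $|t-t_0|\le\zeta$. By (13), the measure has norm at most $e^{Cm\rho\zeta^2}=e^{CL}$ on this disc. Cauchy's estimate gives (15).

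**Step 3. Expanding the near graph.** We use a truncated Mayer expansion. The law of a near edge $e$ is
$$\delta_0+r_e(\delta_1-\delta_0).$$
Call the second term *active*. Start from a node $v$, and expand one at a time, in a fixed order, the pairs that meet the current active component of $v$. Stop when no such pair remains, or when the component reaches $m+1$ nodes. Pairs that were not expanded keep their true laws.

This writes the law of the near graph exactly as a sum of signed measures. Each term is determined by its connected active graph $H\ni v$, and has norm $\prod_{e\in H}2r_e$. Every connected $H\ni v$ with at most $m$ nodes occurs. In its term, all other pairs meeting $H$ have law $\delta_0$, so the term does not depend on the starting node $v\in H$.

Every connected graph contains a spanning tree. For $s\le m+1$, Cayley's formula therefore gives
$$w_s:=\sum_{H\text{ on }s\text{ nodes}}\int_{[0,1]^s}\prod_{e\in H}2r_e\,dx\le\binom ns s^{s-2}\Big(\frac{2\lambda}n\Big)^{s-1}\Big(1+\frac{4\rho}n\Big)^{s^2}\le Cn(2e\lambda)^{s-1}. \tag{16}$$

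The derivative $\partial_\theta P_\theta$ is a sum over $v$ of terms in which $p_\theta(x_v)$ is differentiated. In the $v$th term, use the expansion from $v$. The graphs $H$ with $m+1$ nodes contribute norm at most $(m+1)2^{m+1}w_{m+1}\le1/n$, if $C_1$ is large.

**Step 4. Averaging out the phase.** Fix $H$ with $s\le m$ nodes. Summing over its starting nodes produces the factor $\partial_\theta\prod_{v\in H}p_\theta(x_v)$.

Write $x_v=t+z_v$ for $v\in H$, where $t$ is the position of one chosen node of $H$. Fix the $z_v$ and all positions outside $H$. The near-graph term does not depend on $t$. So it remains to bound the norm of
$$\int\partial_\theta\Big[\prod_{v\in H}p_\theta(t+z_v)\Big]\,Q_t\,dt. \tag{17}$$

Expand the cosines into exponentials. The differentiated product is a linear combination of functions $e^{\mathrm ilFt}b(t)$, with coefficients of total size at most $s2^s$. Here $l$ is a nonzero integer, because the terms with $l=0$ do not depend on $\theta$. Each $b$ is a nonempty product of at most $m$ translates of $\chi$, and so is $O(mL)$-smooth.

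When the weight of $H$ is nonzero, its positions have diameter at most $m\eta<1/4$. Thus $b$ vanishes unless all of $H$ lies in $(0,1)$, and integration by parts produces no boundary terms. Integrating by parts $L$ times and using (15), the norm of (17) is at most
$$s2^se^{CL}\Big(\frac{CmL+\sqrt{m\rho L}}F\Big)^L\le2^sn^{-10},$$
if $C_2$ is large. Together with (16),
$$\|\partial_\theta P_\theta\|\le\frac1n+n^{-10}\sum_{s\le m}2^sw_s=O(1/n).$$
Integrating over $\theta\in[0,\pi]$ completes the proof. ∎

### C.3 Proof of Proposition 4.3

Fix an integer $r>1+\Delta$. Cut $[0,1]$ into $M$ equal cells, and let $D$ use the $r$-point Gauss–Legendre rule in each cell. On each cell, the signed measure $\sigma=D-U$ has norm $2/M$ and annihilates polynomials of degree below $r$.

**Lemma C.1.** *Let $\phi(x)=\sum_wa_w\phi_w(x-x_w)$, where $x_w\in[0,1]$ and $\phi_w\in\{\psi,\log\psi\}$. Suppose that the $a_w$ are complex, with $\sum_w|a_w|\le a$ and $1\le a\le M$. Then*
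$$\Big|\int e^\phi\,d\sigma\Big|\le Ca^{r+1}M^{-1-\Delta}\sup_{[0,1]}|e^\phi|.$$

*Proof.* Write $S=\sup|e^\phi|$. We have $|\phi_w^{(i)}(t)|\le C|t|^{\Delta-i}$ for $1\le i\le r$.

Fix a cell, and call $w$ *close* if $x_w$ is within $1/M$ of it. Replace each close term by the constant $a_w\phi_w(0)$, obtaining $\phi_0$. On the cell,
$$|\phi-\phi_0|\le CM^{-\Delta}\sum_{w\text{ close}}|a_w|\le C.$$
Each $w$ is close to at most four cells. So these replacements change the full integral by at most $CaM^{-1-\Delta}S$.

For the other $w$, let $d_w\in[1/M,1]$ be the distance from $x_w$ to the cell, and put $X=\sum|a_w|d_w^{\Delta-r}$. Since $d_w^{\Delta-i}\le d_w^{(\Delta-r)i/r}$, Hölder's inequality gives $|\phi_0^{(i)}|\le CaX^{i/r}$. The chain rule then gives $|(e^{\phi_0})^{(r)}|\le Ca^rXS$.

By Taylor's theorem, the cell contributes at most $CM^{-1-r}a^rXS$. Because $r-\Delta>1$, the sum of $X$ over all cells is at most $CaM^{r-\Delta}$. ∎

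**Step 1. Smoothing the score.** For $0<\theta<1$, draw the positions from $D_\theta=U+\theta\sigma$, and put $s=d\sigma/dD_\theta$. Let $\xi_v$ be the conditional mean of $s(x_v)$ given the multigraph and all other positions. For every event $E$ determined by the multigraph,
$$\partial_\theta\Pr[E]=\mathbb E\Big[1_E\sum_vs(x_v)\Big]=\mathbb E\Big[1_E\sum_v\xi_v\Big]. \tag{18}$$
Here $\mathbb E\xi_v=0$, and Bayes' formula gives
$$\xi_v=\frac{\int\ell_v\,d\sigma}{\int\ell_v\,dD_\theta},\qquad\ell_v(x)=\exp\sum_{w\ne v}\Big[N_{vw}\log\psi(x-x_w)-\frac\rho n\psi(x-x_w)\Big].$$

Let $\xi_v'=\xi_v1\{\deg v\le10\rho\}$. Given the positions, $\deg v$ is Poisson with mean at most $2\rho$. Since $\mathbb E|s(x_v)|=2$, we get $\mathbb E|\xi_v-\xi_v'|\le2e^{-\rho}$.

**Step 2. Size and sensitivity.** Suppose that $\deg v\le10\rho$. Then $\log\ell_v$ is $O(\rho)$-Lipschitz. As $M\ge C\rho$, this gives $\int\ell_v\,dD_\theta\ge c\rho^{-1}\sup\ell_v$. By Lemma C.1,
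$$|\xi_v'|\le\epsilon:=\rho^{C}M^{-1-\Delta}.$$

Now move a node $w$ from $x_w$ to $x_w'$, and suppose that $N_{vw}=0$ both before and after. This multiplies $\ell_v$ by $\exp\{z[\psi(x-x_w)-\psi(x-x_w')]\}$ with $z=\rho/n$.

The numerator of $\xi_v$ is holomorphic in $z$, and Lemma C.1 bounds it on $|z|\le1$. By Cauchy's estimate it changes by $O(\rho/n)$ times that bound. The denominator changes by a factor $1+O(\rho/n)$. After enlarging the constant in $\epsilon$, we conclude that $\xi_v'$ changes by at most $\epsilon/n$.

**Step 3. Cancellation between nodes.** Generate each $N_{uv}$ from $x_u$, $x_v$ and an independent uniform variable. The Efron–Stein inequality bounds the variance of a function of independent inputs by the sum of the mean squared changes caused by resampling one input. We apply it to $\sum_v\xi_v'$.

- Resampling the variable of a pair $uv$ affects only $\xi_u'$ and $\xi_v'$. It has an effect with probability $O(\rho/n)$.
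- Resampling $x_w$ changes the terms of $w$ and of its old and new neighbors by at most $2\epsilon$ each. It changes every other term by at most $\epsilon/n$. The total change has mean square $O(\rho^2\epsilon^2)$.

Hence $\mathrm{Var}(\sum_v\xi_v')\le Cn\rho^2\epsilon^2$. By (18),
$$|\partial_\theta\Pr[E]|\le C\sqrt n\,\rho\epsilon+4ne^{-\rho}.$$
Integrating over $\theta\in(0,1)$ proves the proposition. ∎
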